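# The Price of Eliminating Sampling for Differentially Private Set Union

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard mechanisms for differentially private set union build a histogram of sensitivity one, add noise, and release the items above a threshold $\rho$. Carvalho, Wang, and Gondara removed the sampling step from this process, which makes the histogram deterministic. We determine the worst-case price of doing so. Suppose that $n$ users hold at most $k$ items each, at least $m$ of them common to all, and let $s=k-m+1$. We prove that the largest weight a deterministic histogram of $\ell_1$-sensitivity one can guarantee lies between $n/s$ and $n/s+1$. The bound covers every update rule, including rules that use item frequencies or a fixed public dataset.

For Laplace noise with $\varepsilon\le1$, $10\le k\le\delta^{-1/2}/10$ and $m=\lceil0.9k\rceil$, we then find how many users are needed to release even one item. The answer is $\Theta(\rho k)$ without sampling, $\Theta(\min\{\rho k,\rho^2\log k\})$ with independent randomness for each user, and $\Theta(\rho)$ with one shared random order of the items. We also give bounds for $\ell_2$-sensitivity and a separation in output size.

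## 1 Introduction

Before a vocabulary or a table of counts can be published, one must decide which items may be named at all. Differential Privacy (DP) (Dwork et al. 2006) limits what this decision reveals about any one person. Call two datasets *neighbors* if one is the other with a user added. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if every pair of neighbors $D,D'$ and every event $O$ satisfy

$$\Pr[\mathcal M(D)\in O]\le e^{\varepsilon}\Pr[\mathcal M(D')\in O]+\delta .$$

In Differentially Private Set Union (DPSU) (Gopi et al. 2020), user $i$ holds a finite subset $W_i$ of a countably infinite universe $U$, and the mechanism should release a large subset of $\cup_iW_i$. The usual design has two phases. Phase 1 turns the data into a weighted histogram, and Phase 2 releases the items whose noisy weight passes a threshold.

Early mechanisms began Phase 1 by sampling from each user's set. The mechanisms **GW** and **GW-KT** (Carvalho, Wang, and Gondara 2022) drop this step. They spend each user's budget greedily, in an order given by that user's item frequencies $C_i$ or by public data. Their Phase 1 is deterministic, and it performs well on text. We ask how far any deterministic Phase 1 can go.

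### 1.1 Releasing One Item

We test mechanisms on a very modest task. All users agree on some items, possibly on most, and any nonempty output counts as a success.

**Problem 1.** *For $1\le m\le k$, let $\mathcal D(n,k,m)$ be the family of datasets with $n$ users in which $|W_i|\le k$ for all $i$ and $|\cap_iW_i|\ge m$. How large must $n$ be for a two-phase mechanism to release some item, with probability at least $1/2$, on every dataset of the family?*

Throughout we write

$$s=k-m+1 .$$

We allow Phase 1 to be any map with the two properties on which Phase 2 relies.

**Definition 1.** *For $p\in\{1,2\}$, an $\ell_p$-weighting maps each dataset $D$ to a histogram $H(D)\in[0,\infty)^U$ such that (i) $H(D)[u]=0$ if no user holds $u$, and (ii) $\|H(D)-H(D')\|_p\le1$ for all neighbors $D,D'$.*

A weighting may read all records at once, including user identifiers and frequency arrays. It may use fixed public data, lower a weight when a user arrives, and take unlimited time. Every $\ell_1$-weighting is an $\ell_2$-weighting. Removing the users one at a time shows that a dataset with $n$ users has

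$$\|H(D)\|_p\le n. \tag{1}$$

A randomized weighting must satisfy (i) and (ii) for every outcome of its coins. We distinguish three nested classes.

- A **deterministic** weighting uses no coins.
- A **sampling** weighting gives each user independent coins, and $H(D)$ depends only on the records and coins of the users in $D$. This includes subsampling each set and ordering the users by independent random keys.
- A **shared** weighting may also use coins that belong to no user.

### 1.2 Contributions

**A sharp bound without sampling:** Every deterministic $\ell_1$-weighting has a dataset in $\mathcal D(n,k,m)$ on which all weights are at most $1+(n-1)/s$ (Theorem 1). Splitting each budget evenly over the user's first $s$ items in a fixed order already guarantees weight $n/s$. So all possible refinements of greedy updates together gain less than one unit of weight in the worst case. This holds for all $n$, $k$ and $m$.

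**The value of sampling:** For $h\ge1$ and $2\le s\le e^h$, the best sampling $\ell_p$-weighting needs $\Theta(\min\{hs^{1/p},h^2\log s\})$ users to give some item weight $h$ (Theorems 2 and 3). For $p=1$, sampling thus turns a linear dependence on $s$ into a logarithmic one, at the cost of a second factor $h$.

**The value of a shared order:** If $m\ge0.9k$, greedy updates in one random order of the items need only $2h$ users (Theorem 4). Theorem 5 combines the three cases into tight bounds for Problem 1 under Laplace noise, in the parameter range stated in the abstract.

**Output size:** Fix $\varepsilon$ and use Laplace noise. Every deterministic weighting has arbitrarily large datasets, with at most 14 items per user, on which its expected output is an $O(1/\log^2(1/\delta))$ fraction of that of greedy updates in a random order. For sampling weightings the fraction is $O(1/\log(1/\delta))$ (Corollary 2).

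These are worst-case results about the two-phase design, and they do not contradict the reported gains of GW on real data. We have not optimized the constants in the sampling bounds, which are large.

Section 2 reviews related work. Sections 3, 4 and 5 treat deterministic, sampling and shared weightings in turn.

## 2 Related Work

Algorithm 1 shows the two-phase design with Laplace noise. We assume $0<\delta\le1/2$ and write

$$\rho=1+\frac1\varepsilon\ln\frac1{2\delta} \tag{2}$$

for the threshold of GW.

**Algorithm 1:** Two-phase mechanism with Laplace noise

```
Input: dataset D; an ℓ1-weighting H; a threshold ρ' ≥ ρ.
Phase 1: Compute H(D).
Phase 2: For each item u of positive weight, independently,
         release u if H(D)[u] + Lap(1/ε) > ρ'.
```

An item of weight $w$ is released with probability at most

$$\tfrac12e^{\varepsilon(w-\rho)}=\delta e^{\varepsilon(w-1)}. \tag{3}$$

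In particular, this probability is at most $\sqrt\delta$ when $w\le\rho/2$. Mechanisms with Gaussian noise use an $\ell_2$-weighting instead.

The `COUNT` mechanisms (Korolova et al. 2009; Wilson et al. 2020), the `WEIGHTED` and contractive `POLICY` mechanisms (Gopi et al. 2020), and `MAD` (Chen et al. 2025) use sampling weightings. GW and GW-KT, with a fixed user order and fixed tie-breaking, use deterministic ones. Gopi et al. showed that one natural greedy rule fails to have bounded sensitivity, and Chen et al. proved that `MAD` dominates uniform weighting in a stochastic sense. Those results concern particular rules. Table 1 summarizes our bounds, which concern whole classes.

**Table 1:** Users needed to give some item weight $h\ge1$, with probability at least $1/2$, on every dataset in $\mathcal D(n,k,m)$. Lower bounds also apply to the rows above them.

| Phase 1 | Range | $\ell_1$ | $\ell_2$ |
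|---|---|---|---|
| Deterministic | all $s$ | $s(h-1)+1$ to $\lceil sh\rceil$ | $(h-\sqrt{s-1})\sqrt s$ to $\lceil h\sqrt s\rceil$ |
| Sampling | $2\le s\le e^h$ | $\Theta(\min\{hs,h^2\log s\})$ | $\Theta(\min\{h\sqrt s,h^2\log s\})$ |
| Shared | $m\ge0.9k$ | $\Theta(h)$ | $\Theta(h)$ |

Other work on optimality studies the release rule for given counts or weights (Desfontaines et al. 2022; Harrison and Manurangsi 2026), or proves bounds for all DP mechanisms, in terms of a utility ratio (Dick et al. 2025) or of missing mass (Dick, Joseph, and Raman 2026). Bounds for all mechanisms cannot show our separations, since our hard datasets are easy with shared randomness. We know of no earlier lower bound for DPSU that depends on the randomness available to Phase 1.

Our proofs borrow several ideas. Lemma 2 is a variant of the KKM lemma (Knaster, Kuratowski, and Mazurkiewicz 1929). Such lemmas give lower bounds for list replicability (Chase, Moran, and Yehudayoff 2023; Dixon et al. 2023), and related geometry governs the number of random bits a DP mechanism needs (Canonne, Su, and Vadhan 2025). Rounding a fixed point by concentration is familiar from Lipschitz games (Azrieli and Shmaya 2013). Here that method loses an additive $\sqrt{s-1}$ (Theorem 6). Theorem 1 reduces the loss to less than one by rounding along a single path. Algorithm 2 uses the gap between the two largest counts, as in stability-based selection (Thakurta and Smith 2013). The shared random order is the idea behind min-wise hashing (Broder 1997).

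Finally, we record the standard privacy argument (Korolova et al. 2009; Gopi et al. 2020) in the form we need.

**Lemma 1.** *Let $t\ge1$. Suppose that for all neighbors and all coins, the support of one histogram consists of the support of the other and at most $t$ further items. Then Algorithm 1 with $\rho'=\rho+(\ln t)/\varepsilon$ is $(\varepsilon,\delta)$-DP.*

*Proof.* It suffices to fix the coins. Let $P$ and $P'$ be the output laws for the smaller and the larger support. Let $Q$ be $P'$ with the further items deleted from the output. By the Laplace mechanism, $P$ and $Q$ agree within a factor $e^\varepsilon$.

Each further item has weight at most 1. So with probability at least $1-\delta$ none is released, independently of the other items. Hence $(1-\delta)Q(O)\le P'(O)\le Q(O)+\delta$. This gives $P'(O)\le e^\varepsilon P(O)+\delta$ and $P(O)\le(1-\delta)P(O)+\delta\le e^\varepsilon P'(O)+\delta$. □

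## 3 Weighting Without Sampling

Our baseline is **Uniform**. Fix an order of $U$, and let each user add $s^{-1/p}$ to each of its first $s$ items, or to all of its items if it has fewer. This is a deterministic $\ell_p$-weighting. On $\mathcal D(n,k,m)$, the first common item is preceded by at most $k-m=s-1$ items in any user's set, so it receives weight $n/s^{1/p}$.

To do better, a weighting must favor a few items. We will take the favored items away from users until the weighting is forced to spread its mass over $s$ items.

### 3.1 Forcing Ties

Fix disjoint *blocks* $V_1,\dots,V_M$ of $k$ items each, with union $V$. Only Section 5.3 needs $M>1$. Let

$$K=\{d\in[0,n]^V:\ d\text{ has at most }s-1\text{ nonzero entries in each block}\}.$$

For an integer vector $a\in K$, the dataset $D(a)$ has $n$ users for each block, with fixed identifiers. The $i$-th user of block $j$ holds

$$\{u\in V_j:\ a_u<i\}.$$

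Thus item $u$ is missing from the first $a_u$ users of its block, and nobody holds it if $a_u=n$. The users of a block have at least $m$ items in common. Each frequency array may be any prescribed function of the user and its set.

**Lemma 2.** *Let $\Phi:K\to[0,\infty)^V$ be continuous, with $\Phi_u(d)=0$ whenever $d_u=n$. Then for some $d\in K$, the maximum of $\Phi(d)$ within each block is attained by at least $s$ items.*

*Proof.* For $z\in[0,\infty)^V$, let $R(z)_u=(z_u-z^{(s)})_+$, where $z^{(s)}$ is the $s$-th largest entry of $z$ in the block of $u$. The map $R$ is continuous, and $R(z)$ has at most $s-1$ nonzero entries per block. It sends the cube $[0,n]^V$ into $K$ and fixes $K$ pointwise. We need $d\in K$ with $R(\Phi(d))=0$.

For $\eta>0$, define a continuous map from the cube into $K$ by

$$T(z)_u=n\cdot\min\{1,\ R(\Phi(R(z)))_u/\eta\}.$$

By Brouwer's theorem, $T$ has a fixed point $d$. It lies in $K$, so $R(d)=d$. If $R(\Phi(d))_u\ge\eta$, then $d_u=n$. This forces $\Phi_u(d)=0$ and hence $R(\Phi(d))_u=0$, a contradiction. Therefore $\|R(\Phi(d))\|_\infty<\eta$. Since $\eta$ is arbitrary and $K$ is compact, the minimum of this norm over $K$ is zero. □

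### 3.2 The Sharp Bound

Lemma 2 will give $s$ items that are each heavy somewhere along a short path of datasets. They need not be heavy at the same time, and a single weight can change greatly along the path. However, the $\ell_1$ constraint bounds the total movement of all weights, and this is enough.

**Theorem 1.** *For all $n\ge1$ and $1\le m\le k$, and every deterministic $\ell_1$-weighting $H$, some $D\in\mathcal D(n,k,m)$ satisfies*

$$\max_uH(D)[u]\le1+\frac{n-1}{s}.$$

*Proof.* Take $M=1$. Let $h$ be the minimum of $\max_uH(D(a))[u]$ over the integer vectors $a\in K$. We may assume $h>0$. For each such $a$, choose a heaviest item $\ell(a)$. It has weight at least $h$, so some user of $D(a)$ holds it.

For $d\in K$ and $\theta\in[0,1)$, define $a(\theta)\in K$ by $a(\theta)_u=\lfloor d_u+\theta\rfloor$, with the same $\theta$ in every coordinate. For uniform $\theta$, put

$$\Phi_u(d)=\Pr_\theta[\ell(a(\theta))=u].$$

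The roundings of $d$ and $d'$ differ with probability at most $\|d-d'\|_1$, so $\Phi$ is continuous. If $d_u=n$, then nobody holds $u$ in any $D(a(\theta))$, so $\Phi_u(d)=0$. Take $d$ from Lemma 2. The entries of $\Phi(d)$ sum to 1, so their maximum is positive. Hence there is a set $S$ of $s$ items, each equal to $\ell(a(\theta))$ for some $\theta$.

As $\theta$ grows, at most $s-1$ coordinates of $a(\theta)$ change, and each rises once, by 1. Making simultaneous changes one at a time gives a path $a^0,\dots,a^t$ in $K$, with $t\le s-1$, that contains every $a(\theta)$. Each step alters one user's record, which is one removal followed by one addition. So $H^j=H(D(a^j))$ satisfies $\|H^j-H^{j-1}\|_1\le2$.

Each $u\in S$ has weight at least $h$ at some point of the path. Following its weight from that point to both ends gives

$$2h\le H^0[u]+H^t[u]+\sum_{j=1}^t\big|H^j[u]-H^{j-1}[u]\big| .$$

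Summing over $S$ and using (1), we get $2sh\le2n+2(s-1)$. □

Combining Theorem 1 with (3) gives the following.

**Corollary 1.** *If Algorithm 1 uses a deterministic weighting, then on some dataset in $\mathcal D(n,k,m)$ it releases each item with probability at most $\delta e^{\varepsilon(n-1)/s}$. The union of this dataset has at most $k$ items.*

Splitting the budget over rounds, in the manner of (Swanberg, Desfontaines, and Haney 2023), does not avoid this obstacle. Suppose that round $j$ runs Algorithm 1 with fixed parameters $(\varepsilon_j,\delta_j)$ that sum to $(\varepsilon,\delta)$, using a deterministic weighting chosen from the items released so far. Let $H_j$ be its weighting when nothing has been released. Apply Theorem 1 to the weighting $\sum_j(\varepsilon_j/\varepsilon)H_j$. On the resulting dataset, $\varepsilon_jH_j[u]\le\varepsilon(1+(n-1)/s)$ for all $j$ and $u$. By (3), the probability that anything is ever released is at most $k\delta e^{\varepsilon(1+(n-1)/s)}$.

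## 4 Weighting With Sampling

### 4.1 Sampled Lead

Sampling is usually described as a way to bound contributions. It also breaks ties: equal counts drift apart after sampling, and the largest one gains a lead that no single user can erase. Algorithm 2 uses this lead as the weight.

**Algorithm 2:** SL: Sampled Lead

```
1: Each user keeps its first s items in a fixed order of U.
2: Each user discards each kept item independently with
   probability 1/2.
3: Let Y[u] be the number of users who still hold u.
4: Return H[u] = max(0, Y[u] - max over v ≠ u of Y[v]).
```

**Lemma 3.** *SL is a sampling $\ell_1$-weighting that meets the condition of Lemma 1 with $t=1$.*

*Proof.* We have $H[u]\le Y[u]$, and at most one item has positive weight. Adding a user raises each $Y[u]$ by 0 or 1, so each difference $Y[u]-Y[v]$ moves by at most 1. Hence each weight moves by at most 1. A difference cannot pass from at least $1$ to at most $-1$, so the two histograms cannot be positive on different items. □

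**Theorem 2.** *Let $h$ be a positive integer and $n\ge2^{13}h^2\ln(64s)$. On every dataset in $\mathcal D(n,k,m)$, SL gives some item weight at least $h$ with probability at least $3/4$.*

*Proof.* Let $c_u$ be the count of $u$ after line 1. The first common item $u^*$ has $c_{u^*}=n$. The variables $Y[u]\sim\mathrm{Bin}(c_u,1/2)$ are independent. Since $\sum_uc_u\le ns$, the set $A=\{u:c_u\ge n/4\}$ has at most $4s$ items.

Let $r=\sqrt{n\ln(64s)/2}$. Let $B$ be the event that $Y[u^*]\ge n/4$ and $Y[u]\le c_u/2+r$ for all $u\in A$. By Hoeffding's inequality,

$$\Pr[B]\ge1-e^{-n/8}-\frac{4s}{64s}\ge\frac78 .$$

For an outcome $y\in B$, let $w$ be the first item with the largest value. Then $y_w\ge n/4$, so $w\in A$. Map $y$ to the outcome $y'$ obtained by adding $h$ to $y_w$. In $y'$, item $w$ leads by at least $h$. It is the unique maximizer of $y'$, so the map is injective. With $c=c_w\ge n/4$,

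$$\frac{\Pr[Y=y']}{\Pr[Y=y]}=\prod_{j=1}^h\frac{c-y_w-j+1}{y_w+j}\ge\left(\frac{c/2-r-h}{c/2+r+h}\right)^h\ge1-\frac{16h(r+h)}n\ge\frac67 .$$

Here the assumption on $n$ gives $16hr/n\le1/8$ and $16h^2/n\le2^{-11}$, which also ensure $r+h<c/2$. Summing over $y\in B$, the lead is at least $h$ with probability at least $\frac67\cdot\frac78=\frac34$. □

### 4.2 A Matching Lower Bound

We now show that the better of Uniform and SL is optimal up to a constant factor when $2\le s\le e^h$.

We use two standard inequalities (Boucheron, Lugosi, and Massart 2013, Chapters 3 and 4). Let $Z$ be a bounded function of independent variables $X_1,X_2,\dots,X_N$, and let $Z_i$ be any bounded function of the variables other than $X_i$. The Efron–Stein inequality gives

$$\mathrm{Var}(Z)\le\sum_i\mathbb E(Z-Z_i)^2. \tag{4}$$

Let $\psi(z,a)=z\ln(z/a)-z+a\ge0$ and $\mathrm{Ent}(Z)=\mathbb E\,\psi(Z,\mathbb EZ)$. For positive $Z$ and $Z_i$, subadditivity of entropy and the identity $\mathrm{Ent}(Z)=\min_{a>0}\mathbb E\,\psi(Z,a)$ give

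$$\mathrm{Ent}(Z)\le\sum_i\mathbb E\,\psi(Z,Z_i). \tag{5}$$

This time we round the coordinates independently. For $d\in K$, let $\mathbf D_d=D(a)$, where $a_u=\lfloor d_u+\theta_u\rfloor$ and the $\theta_u$ are independent and uniform on $[0,1)$. The law of $\mathbf D_d$ is continuous in $d$, and nobody holds $u$ if $d_u=n$.

**Lemma 4.** *Let $H$ be the histogram that a sampling $\ell_2$-weighting computes on $\mathbf D_d$. Then $\sum_u\mathrm{Var}(H[u])\le Mn$. If the weighting is deterministic, the sum is at most $M(s-1)$.*

*Proof.* Each $\theta_u$ affects at most one user, namely user $\lfloor d_u\rfloor+1$ of the block, and affects nobody if $d_u$ is an integer. So the variables $X_i$, each consisting of one user's record and coins, are independent. Let $H_{-i}$ be the histogram without user $i$, which does not depend on $X_i$.

Apply (4) to every item, omitting the users for which $X_i$ is constant. Each remaining user contributes $\mathbb E\|H-H_{-i}\|_2^2\le1$. There are at most $Mn$ such users, and at most $M(s-1)$ if there are no coins. □

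**Theorem 3.** *Let $p\in\{1,2\}$ and $2\le s\le e^h$, and suppose that*

$$n\le\min\left\{\frac{hs^{1/p}}8,\ \frac{h^2\ln s}{1200}\right\}.$$

*For every sampling $\ell_p$-weighting, some $D\in\mathcal D(n,k,m)$ has $\Pr[\max_uH(D)[u]\ge h]\le1/4$.*

*Proof.* Take $M=1$ and write $H=H(\mathbf D_d)$. By averaging, it suffices to prove the bound for one random dataset $\mathbf D_d$. Apply Lemma 2 to

$$\Phi_u(d)=\left(\frac{\mathbb EH[u]}n\right)^p+\frac{\mathrm{Var}(H[u])}n .$$

These entries sum to at most 2, by (1), convexity and Lemma 4. At the resulting $d$ the maximum is attained $s$ times, so every entry is at most $2/s$. Thus for every $u$,

$$\mathbb EH[u]\le n(2/s)^{1/p}\le h/4,\qquad \mathrm{Var}(H[u])\le2n/s. \tag{6}$$

If $s<1000$, Chebyshev's inequality and Lemma 4 give $\sum_u\Pr[H[u]\ge h]\le16n/(9h^2)<1/4$. Assume from now on that $s\ge1000$. For $u\in V$, set

$$q=s^{-1/2},\qquad G_u=\min\{1,(2H[u]/h-1)_+\},\qquad Z_u=q+G_u^3 .$$

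We bound the total entropy of the $Z_u$ from both sides.

*From below.* By (6) and Chebyshev's inequality, $\Pr[G_u>0]\le32n/(sh^2)\le q$. Hence $\mathbb EZ_u\le2q$. When $H[u]\ge h$ we have $Z_u=1+q$, and so

$$\psi(Z_u,\mathbb EZ_u)\ge\ln\frac1{2q}-1\ge\frac{\ln s}4 .$$

Since $\psi\ge0$, it follows that

$$\sum_u\mathrm{Ent}(Z_u)\ge\frac{\ln s}4\Pr[\max_uH[u]\ge h]. \tag{7}$$

*From above.* Define $G_{u,i}$ and $Z_{u,i}$ in the same way from $H_{-i}$, and let $\Delta_{u,i}=|G_u-G_{u,i}|$. The sensitivity bound gives $\sum_u\Delta_{u,i}^2\le4/h^2$.

Fix $u$ and $i$. Let $x\ge y$ be the two values $G_u,G_{u,i}$, and put $\Delta=x-y\le2/h$. Since $\psi(z,a)\le\psi(z,a)+\psi(a,z)=(z-a)\ln(z/a)$,

$$\psi(Z_u,Z_{u,i})\le(x^3-y^3)\ln\frac{q+x^3}{q+y^3}.$$

We claim that this is at most $18\Delta^2$. The claim is clear if $x=0$. Otherwise there are two cases.

- If $y\ge x/2$, the first factor is at most $3x^2\Delta$ and the second is at most $3\ln(x/y)\le6\Delta/x$. Recall that $x\le1$.
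- If $y<x/2$, then $x<2\Delta$. The first factor is at most $8\Delta^3\le16\Delta^2/h$, and the second is at most $\ln(1+\sqrt s)\le\ln s\le h$.

By (5), $\sum_u\mathrm{Ent}(Z_u)\le72n/h^2$. Comparing with (7),

$$\Pr[\max_uH[u]\ge h]\le\frac{288n}{h^2\ln s}<\frac14 .\qquad\square$$

## 5 Weighting With a Shared Order

### 5.1 Greedy Updates in a Random Order

GW-KT takes a common order of the items from public data. Let **GW-R** be the same mechanism with the order given by independent uniform priorities, one per item, and with a positive integer cutoff $\Gamma$. Each user in turn adds 1 to its first item of weight below $\Gamma$, if it has one.

The sensitivity argument of Carvalho, Wang, and Gondara (2022) applies to each fixed order, and it is short for integer $\Gamma$. Suppose that two histograms differ by one extra unit on an item $u$. The next user acts identically on both, unless it chooses $u$ in one while $u$ is full in the other. In that case the extra unit moves to another item or disappears. Hence GW-R uses a shared $\ell_1$-weighting, and Lemma 1 applies with $t=1$.

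**Theorem 4.** *Let $\Gamma\ge h$ and $n\ge2h$. On every dataset in $\mathcal D(n,k,m)$, GW-R gives some item weight at least $h$ with probability at least $1-2(1-m/k)$.*

*Proof.* Let $u^*$ be the first common item in the random order. A user's first item is uniform in its set, so it is common with probability at least $m/k$, and then it equals $u^*$. By Markov's inequality, with the stated probability at least half of the users have $u^*$ first. Its weight is then at least $\min\{\Gamma,n/2\}\ge h$. □

### 5.2 Comparing the Three Classes

**Theorem 5.** *Let $0<\varepsilon\le1$, $10\le k\le\delta^{-1/2}/10$ and $m=\lceil0.9k\rceil$. The least $n$ for which an $(\varepsilon,\delta)$-DP instance of Algorithm 1 solves Problem 1 is*

- *$\Theta(\rho k)$ with a deterministic weighting,*
- *$\Theta(\min\{\rho k,\rho^2\log k\})$ with a sampling weighting,*
- *$\Theta(\rho)$ with a shared weighting.*

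*The implied constants are absolute.*

*Proof.* Here $s=\lfloor k/10\rfloor+1\ge2$. The assumptions give $\delta\le10^{-4}$, $\rho\ge9$ and $\ln s\le\varepsilon\rho/2\le\rho/2$.

For the lower bounds, take $h=\rho/2$. We use Theorem 1, Theorem 3 and Equation (1), respectively. If $n$ is below a small constant times the stated bound, they give a dataset on at most $k$ items for which, with probability at least $3/4$, all weights are below $\rho/2$. By (3), the output is nonempty with probability at most $1/4+k\sqrt\delta<1/2$.

For the upper bounds, take $h=\lceil3\rho\rceil$. We use Uniform, the better of Uniform and SL, and GW-R with $\Gamma=h$, respectively. By Lemma 1, SL and GW-R are private with threshold $\rho$, and Uniform is private with threshold $\rho+(\ln s)/\varepsilon\le1.5\rho$. With the stated number of users, some item reaches weight $h$ with probability at least $3/4$. It is then released with probability at least $1-\delta$. □

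### 5.3 Impact on Output Size

The goal in DPSU is a large output, so we now turn to many blocks. Taking disjoint copies of one hard dataset is not enough, because a weighting may let the users of one block influence the weights of another. Lemma 2 handles all blocks at once.

**Theorem 6.** *Let $p\in\{1,2\}$ and $M\ge1$. For every sampling $\ell_p$-weighting, some integer vector $a\in K$ satisfies*

$$\mathbb E\sum_u\big(H(D(a))[u]-n/s^{1/p}\big)_+^2\le Mn .$$

*If the weighting is deterministic, the bound improves to $M(s-1)$.*

*Proof.* Removing the $n$ users of a block makes all of its weights zero. So the restriction of $H$ to any block has $\ell_p$ norm at most $n$, and the same holds for its expectation.

Apply Lemma 2 to $\Phi(d)=\mathbb EH(\mathbf D_d)$. At the resulting $d$, the largest mean in each block is attained $s$ times, so every mean is at most $n/s^{1/p}$. On $\mathbf D_d$, the expected sum in the statement is therefore at most $\sum_u\mathrm{Var}(H[u])$. Apply Lemma 4 and average over $a$. □

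For $M=1$ and $p=2$, a deterministic weighting thus has a dataset with all weights at most $n/\sqrt s+\sqrt{s-1}$. This gives the remaining entry of Table 1. It shows that Uniform is asymptotically optimal among deterministic $\ell_2$-weightings, including the leading constant, when $s=o(h^2)$.

**Corollary 2.** *Let Algorithm 1 use a sampling weighting. For every $M\ge1$ there is a dataset of $M\lceil\rho\rceil$ users, with at most 14 items each, on which its expected output size is at most*

$$M\big(32/\rho+14\sqrt\delta\big).$$

*For a deterministic weighting, the same holds with the bound $M(112/\rho^2+14\sqrt\delta)$. On these datasets, GW-R with $\Gamma=\lceil\rho\rceil$ and threshold $\rho$ releases at least $M/4$ items in expectation.*

*Proof.* Apply Theorem 6 with $p=1$, $k=14$, $m=7$ and $n=\lceil\rho\rceil\le2\rho$. Then $s=8$ and $n/s\le\rho/4$. Each item of weight at least $\rho/2$ contributes at least $\rho^2/16$ to the sum. So the expected number of such items is at most $32M/\rho$, or $112M/\rho^2$ in the deterministic case. Each of the other items, at most $14M$ in all, is released with probability at most $\sqrt\delta$.

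Under GW-R, the first item of a block is held by all of the block's users with probability at least $1/2$. It then receives weight $n\ge\rho$ and is released with probability at least $1/2$. □

## 6 Conclusion

On datasets with common items, no deterministic histogram of $\ell_1$-sensitivity one improves the worst-case top weight of Uniform by a full unit. Independent sampling and a shared order each avoid this limit, and Theorem 5 gives their exact orders of growth in its parameter range. The strongest option in that theorem is a small change to GW-KT: draw the common order at random.

One case remains open. For deterministic $\ell_2$-weightings with $s\le e^h$, our bounds match up to constants when $\sqrt s=O(h\log s)$. We do not know whether $\Omega(h\sqrt s)$ users are still necessary for larger $s$.
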